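# Best-only answers versus pairwise comparisons in the analytic hierarchy process: minimax expert budgets and a threshold at seven designs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Analytic hierarchy process (AHP); Multiple criteria analysis; Ranking and selection (R&S); Pairwise comparisons; Minimax budget

## Abstract

Experts in the analytic hierarchy process (AHP) can be asked to compare two designs or simply to name the best of all $K$ designs. We study how many answers each format needs to select a design within $\varepsilon$ of the largest global priority with probability at least $1-\delta$, whatever the local priorities are. Answers are independent, ungraded, and follow Luce's choice rule, and questions may be chosen adaptively. For every three-level hierarchy with at least two criteria of known weight, we prove that pairwise comparisons need asymptotically as many answers as best-only questions, as $\varepsilon,\delta\to0$, if and only if $K\le6$. From seven designs on they need strictly more, and the largest limiting ratio over these hierarchies is $27K/256+O(1)$. We also treat hierarchies with $D$ layers of unknown priorities and at most $K$ children per criterion. In the worst case over such hierarchies, the best-only budget is asymptotic to $2D\varepsilon^{-2}\ln(1/\delta)$, and no choice of smaller menus lowers it. With menus of at most $m\le K$ elements, the worst-case budget is of order $D(K/m)\varepsilon^{-2}\ln(1/\delta)$ for all $\varepsilon,\delta\le1/16$, with absolute constants.

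## 1. Introduction

The analytic hierarchy process (AHP) ranks designs by aggregating their local priorities over a hierarchy of criteria (Saaty, 1980). The local priorities come from experts, traditionally through pairwise comparisons. Expert time is expensive, so much work has gone into asking fewer questions. Harker (1987) uses incomplete comparison matrices, Huang et al. (2015) allocate experts by ranking and selection (R&S) methods, and Calvo and Mazurek (2026) choose comparisons adaptively to find the best alternative.

Xiao et al. (2024) propose giving up comparisons altogether. Each expert names the best design under one criterion, and a design is named with probability equal to its local priority. They allocate these *best-only* questions by a knowledge gradient policy, prove its consistency, and compare it numerically with other best-only policies. This leaves open the question on which the proposal depends: how many answers does a reliable selection require, and would pairwise comparisons require more or fewer?

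The closest theory concerns a single criterion. Bechhofer et al. (1959) study selection of the most probable multinomial outcome. Under Luce's choice rule and a tolerance on priority ratios, Saha and Gopalan (2019) show that larger menus do not reduce the order of the budget. Chen et al. (2018) and Goldberger and Rudi (2026) give instance-dependent results for identifying the top items. Shah et al. (2016), Chierichetti et al. (2026), and Kleinberg et al. (2026) study estimation of one priority vector.

These results do not settle the question for the AHP. Under one criterion, the best design depends only on the order of the priorities. Under several, it depends on their normalized values, so even a hopeless design matters through the normalization. A best-only answer accounts for this automatically, whereas pairwise comparisons must measure it.

This study makes two contributions. The first is to determine exactly when that measurement raises the worst-case budget in the three-level model of Xiao et al. (2024). For any $L\ge2$ criteria and any positive weights, ungraded pairwise comparisons are asymptotically as efficient as best-only questions if and only if there are at most six designs (Theorem 1). For many designs, the largest loss is a factor $27K/256+O(1)$ (Theorem 2). Saaty and Ozdemir (2003) recommend comparing no more than about seven elements on grounds of consistency. The threshold here has a different, statistical origin.

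The second contribution covers unknown criterion weights and hierarchies of any depth. We find the exact leading constant of the worst-case best-only budget (Theorem 3). We also find the worst-case budget for every menu size up to absolute constants, at finite accuracy (Theorem 4). The upper bounds do not depend on the number of criteria. To our knowledge, matching upper and lower bounds on the AHP's expert budget have not been given before.

Our general method follows classical experimental design: the duality of Elfving (1952), change of measure for adaptive experiments as in Chernoff (1959), and one-step estimation after a pilot. Kahle et al. (2021) study related optimal designs for pairwise comparisons. The main work lies in constructing allocations that are good enough at every profile of priorities.

Section 2 sets up the model. Section 3 treats three-level hierarchies, and Section 4 treats deeper ones. Section 5 gives numerical values, and Section 6 concludes.

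## 2. Problem formulation

A hierarchy $H$ consists of $D\ge1$ finite layers of criteria followed by $K\ge2$ designs. Each criterion has between $2$ and $K$ children in the next layer, and criteria may share children. Every criterion in layer $D$ has all $K$ designs as children. We use the following notation.

| Symbol | Meaning |
|---|---|
| $w_l$ | the weight of first-layer criterion $l=1,\dots,L$, with $\sum_l w_l=1$ |
| $C(v)$ | the children of criterion $v$ |
| $p_{j,v}$ | the local priority of $j\in C(v)$, with $\sum_j p_{j,v}=1$; the collection $p$ is a *profile* |
| $p_v(S)$ | $\sum_{j\in S}p_{j,v}$ |
| $g_k$ | the global priority of design $k$ |
| $m$ | the largest allowed menu size, $2\le m\le K$ |
| $R$ | $(K-1)/(m-1)$ |
| $N_0$ | $2\varepsilon^{-2}\ln(1/\delta)$ |

**Assumption 1.** A question $(v,S)$ shows a menu $S\subseteq C(v)$ with $2\le|S|\le m$. The expert names $j\in S$ with probability $p_{j,v}/p_v(S)$.

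This is the choice rule of Luce (1959). The menu $S=C(v)$ gives the best-only question of Xiao et al. (2024). A menu of size two gives an ungraded pairwise comparison (Bradley & Terry, 1952).

**Assumption 2.** Given the question, its answer is independent of the past. Every answer costs one unit.

**Assumption 3.** The weights $w_l$ are known and positive. The local priorities are unknown, positive, and otherwise arbitrary.

The case $D=1$ is the three-level hierarchy. Unknown criterion weights are covered by treating the goal as the only first-layer criterion.

### 2.1. Model formulation

A *descent* starts at criterion $l$ with probability $w_l$ and moves from $v$ to $j$ with probability $p_{j,v}$. Let $\pi_v$ be the probability that it visits $v$. Under additive aggregation, $g_k$ is the probability that it ends at design $k$.

For designs $i,k$ and any node $v$, let $y_v$ be the probability that a descent from $v$ ends at $i$, minus the probability that it ends at $k$. Along a descent, $y$ is a martingale with values in $[-1,1]$. Summing over criteria therefore gives

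$$\sum_v\pi_v=D,\qquad \sum_v\pi_v\operatorname{Var}_{p_v}(y)\le1. \tag{1}$$

This use of total variance is familiar from Markov decision processes (Azar et al., 2013). Since $g$ is a polynomial in the local priorities, any other profile $q$ satisfies

$$(g_i-g_k)(q)=(g_i-g_k)(p)+\sum_v\pi_v\sum_jq_{j,v}(y_j-y_v)+O(\|q-p\|^2), \tag{2}$$

where $\pi$ and $y$ are evaluated at $p$ and the constant depends only on $H$.

A procedure chooses questions adaptively, possibly at random, and returns a design $\hat k$. It is *valid* if

$$P\Big(g_{\hat k}\ge\max_kg_k-\varepsilon\Big)\ge1-\delta\quad\text{at every profile.}$$

Let $N_m$ be the least $N$ for which some valid procedure always asks at most $N$ questions. Define $N_{\rm B}$ in the same way for procedures that ask only best-only questions. Clearly $N_K\le N_m\le N_2$ and $N_K\le N_{\rm B}$. For fixed $H$, put

$$\underline\kappa_m=\liminf N_m/N_0,\qquad \overline\kappa_m=\limsup N_m/N_0 .$$

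These limits, and the symbol $\sim$, refer to $(\varepsilon,\delta)\to(0,0)$ with no relation required between the two.

**Proposition 1.** *For every hierarchy,*
$$N_{\rm B}\le D\left\lceil 2\varepsilon^{-2}\big(1+\sqrt{\ln(1/\delta)}\big)^2\right\rceil\sim DN_0 .$$

**Proof.** Generate $n$ descents with $D$ best-only questions each. Let $\hat g$ be the frequencies of their endpoints, and return the most frequent design. If design 1 is best, the loss is at most
$$W=\max_k\,[(\hat g_k-g_k)-(\hat g_1-g_1)].$$
We have $EW\le\sqrt2\,E\|\hat g-g\|_2\le\sqrt{2/n}$. Changing one descent changes $W$ by at most $2/n$. The bounded differences inequality (Boucheron et al., 2013) gives $P(W>\sqrt{2/n}+t)\le e^{-nt^2/2}$. Take $t=\sqrt{2\ln(1/\delta)/n}$. ∎

### 2.2. Dynamic allocation

The sharp upper bounds come from plans that specify how often to ask each question and how to score its answers.

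A *plan* at $p$ for a set $T$ of designs consists of weights $x_{v,S}\ge0$ on the allowed questions, not all zero, and scores $\psi^k_{v,S}(j)$ for $k\in T$ and $j\in S$. For all $i,k\in T$, the difference $\psi=\psi^i-\psi^k$ must satisfy

$$\sum_{j\in S}p_{j,v}\psi_{v,S}(j)=0,\qquad \sum_{S\ni j}\psi_{v,S}(j)=\pi_v(y_j-y_v). \tag{3}$$

With the convention $0/0=0$, the *cost* of the plan is

$$\Big(\sum_{v,S}x_{v,S}\Big)\max_{i,k\in T}\sum_{v,S}\frac{p_v(S)}{x_{v,S}}\sum_{j\in S}p_{j,v}\psi_{v,S}(j)^2 . \tag{4}$$

It suffices to specify $\psi$ when it is linear in $y$. The same is true when $|T|=2$, because one of the two scores can be set to zero.

Let $T_\gamma(p)$ be the set of designs within $\gamma$ of the largest global priority.

> **Algorithm 1. Two-stage selection**
>
> **INPUT:** $\varepsilon,\delta$, constants $\theta,\gamma>0$, and plans of cost at most $\kappa$.
>
> 1. Ask every pairwise question $\lceil\theta N_0\rceil$ times. Choose a profile $\hat p$ for which the square root of every pairwise winning probability is within $\varepsilon/\sqrt\theta$ of the square root of the observed frequency. If there is none, choose any profile.
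> 2. Put $T=T_\gamma(\hat p)$. If $|T|=1$, return its element. Otherwise, take the plan at $\hat p$ for $T$ and scale its weights to sum to one.
> 3. Ask each allowed question $(v,S)$ a further $\lceil(\kappa+\theta)N_0(x_{v,S}+\theta)\rceil$ times. Let $\bar\psi^k_{v,S}$ be the mean score of these answers.
> 4. Return the $k\in T$ that maximizes $\hat g_k=g_k(\hat p)+\sum_{v,S}\hat p_v(S)\bar\psi^k_{v,S}$.

**Proposition 2.** *Fix $H$, $m$, and $\gamma,\kappa>0$. Suppose that every profile $p$ with $|T_\gamma(p)|\ge2$ has a plan for $T_\gamma(p)$ of cost at most $\kappa$, with scores bounded uniformly in $p$. Then $\overline\kappa_m\le\kappa$.*

The lower bounds come from perturbations that every allowed question finds hard to detect.

**Proposition 3.** *Let $p$ be a profile with $g_1=g_2>g_k$ for all $k\ge3$, and define $y$ using designs 1 and 2. Suppose that numbers $u_{j,v}$ have variance at most one under the answer distribution of every allowed question. If*
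$$A=\sum_v\pi_v\operatorname{Cov}_{p_v}(u_{\cdot,v},y)>0,$$
*then $\underline\kappa_m\ge A^2$.*

**Proofs.** See Appendix A.

## 3. Three-level hierarchies

Throughout this section, $D=1$.

### 3.1. Derivation

Let $m=2$. Consider one criterion and omit its index. For designs $i,k$, we have $y_i=1$, $y_k=-1$, and $y_j=0$ otherwise. Put

$$\mu=p_i-p_k,\qquad c_j=p_j(y_j-\mu),\qquad \ell_{jh}=\frac{p_j+p_h}{\sqrt{p_jp_h}} .$$

Write $f_{jh}=p_j\psi_{\{j,h\}}(j)$. Apart from the criterion weight, conditions (3) say that $f$ is a flow:

$$f_{jh}=-f_{hj},\qquad \sum_hf_{jh}=c_j. \tag{5}$$

The scores are bounded when $|f_{jh}|=O(\min(p_j,p_h))$. Define

$$X=\sum_{j<h}x_{jh},\qquad V=\sum_{j<h}\frac{f_{jh}^2\ell_{jh}^2}{x_{jh}} .$$

Multiplying the weights and flows at criterion $l$ by $w_l$ gives a plan of cost

$$\Big(\sum_lw_lX_l\Big)\max_{i,k\in T}\sum_lw_lV_l. \tag{6}$$

We need two constructions, depending on the number of contenders.

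*Two contenders.* Label them so that $a=p_1\ge b=p_2$ at this criterion. Exchanging the labels only changes the sign of the flow. For $j\ge3$, take

$$f_{12}=\frac{2ab}{a+b},\qquad f_{1j}=\frac{a\mu p_j}{a+b},\qquad f_{2j}=\frac{b\mu p_j}{a+b},$$

with no flow on the other pairs. Substitution verifies (5), and $|f_{jh}|\le2\min(p_j,p_h)$. With $x_{jh}=|f_{jh}|\ell_{jh}$, both $X$ and $V$ equal

$$F=2\sqrt{ab}+\frac{a-b}{a+b}\sum_{j\ge3}\sqrt{p_j}\,\big[\sqrt a\,(a+p_j)+\sqrt b\,(b+p_j)\big]. \tag{7}$$

**Lemma 1.** *If $K\le6$, then $F\le1$.*

Equation (7) shows where the threshold comes from. Give each of the $K-2$ other designs a priority $\eta$ of order $\mu^2$. Then

$$F=1-\mu^2/2-(K-2)\eta+(K-2)\mu\sqrt{\eta/2}+O(\mu^3).$$

The displayed terms are largest at $\eta=\mu^2/8$, where they equal $1+(K-6)\mu^2/8$. The case $K=6$ is therefore borderline and needs an exact argument.

*Three or more contenders.* For $K\le6$, put $t_j=p_j/(p_j+1/6)$, $b_j=p_jt_j$, and $\Gamma=\sum_jb_j$. Take

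$$f_{jh}=\frac{c_jb_h-c_hb_j}{\Gamma},\qquad x_{jh}=\frac{t_jt_h(p_j+p_h)^2}{\Gamma}. \tag{8}$$

This flow is linear in $y$ and satisfies (5), because $\sum_jc_j=0$. The Cauchy–Schwarz inequality gives $\Gamma\ge1/2$, so $|f_{jh}|\le8p_jp_h$.

**Lemma 2.** *Let $K\le6$. Append zeros to the local priorities to obtain six entries, and let $\nu$ be the sum of the three smallest. For all distinct $i,k$, construction (8) satisfies*
$$V\le p_i+p_k+\tfrac13,\qquad X\le1+\tfrac23\nu .$$

**Proofs.** See Appendix B.

### 3.2. Asymptotic optimality

The following theorem is the main result.

**Theorem 1.** *Consider any three-level hierarchy with $L\ge2$ criteria and positive weights. For every $K\ge2$, we have $N_{\rm B}\sim N_K\sim N_0$. Moreover:*

*(a) if $K\le6$, then $N_2\sim N_0$;*

*(b) if $K\ge7$, then $\liminf N_2/N_0>1$.*

**Proof.** See Appendix B.

Thus best-only questions are always asymptotically minimax among menu questions in these hierarchies. Pairwise comparisons share this property exactly up to six designs. The next theorem gives the rate at which small menus fall behind.

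**Theorem 2.** *Every three-level hierarchy satisfies*
$$\overline\kappa_m\le\frac{27}{256}\,\frac{K-1}{m-1}+2m^2+1 .$$
*If the criteria can be split into two groups of weight $1/2$ each, then*
$$\underline\kappa_m\ge\frac{27}{256}\,\frac{K-1}{m-1}.$$

**Proof.** See Appendix C.

## 4. Hierarchies of any depth

### 4.1. Asymptotic budgets

Let $H_{D,K}$ have two first-layer criteria of weight $1/2$, each at the top of a complete $K$-ary tree with $D$ layers of criteria.

**Theorem 3.** *Every hierarchy satisfies $\overline\kappa_m\le DR$. On $H_{D,K}$, the following statements hold.*

*(a) $N_{\rm B}\sim N_K\sim DN_0$.*

*(b) $\underline\kappa_m\ge(D-3-\ln D)R$.*

*(c) If $D\ge2$ and $K\ge3$, then $\underline\kappa_2>D$.*

**Proof.** See Appendix D.

In the worst case, each layer of unknown priorities therefore adds $N_0$ best-only answers to leading order. As the depth grows, the loss from limiting menus to size $m$ tends to exactly $(K-1)/(m-1)$. Part (c) shows that the equivalence up to six designs does not extend to general hierarchies.

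### 4.2. Sequential evaluation procedure

The pilot in Algorithm 1 visits every criterion. To obtain a finite-accuracy bound free of the number of criteria, we instead simulate the descents of Proposition 1 with small menus.

Algorithm 2 produces an exact best-only answer from pairwise comparisons. Fotakis et al. (2022) study exact sampling when the pairs arrive at random, and their three-item example uses a rejection idea like that in Step 3. Step 1 is the chain of Barker (1965). The counts in Step 2 are of the kind used by Agrawal et al. (2019).

> **Algorithm 2. An exact best-only answer among $n$ items**
>
> **REPEAT** the following attempt until an item is returned.
>
> 1. Start with any item. On each of $3n$ rounds, draw a challenger uniformly from all items and keep the winner, skipping self-comparisons. Call the final item $a$.
> 2. Compare each $j\ne a$ with $a$ until $a$ wins. Let $G$ be one plus the total number of defeats of $a$. Abandon the attempt as soon as $G>64n$. Otherwise, put $q=1/G$.
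> 3. Flag $a$ with probability $q/(1+q)$. Run a new series of comparisons between $a$ and each $j\ne a$ in turn. A win by $a$ ends the series. Each win by $j$ ends it and flags $j$ with probability $q$. Abandon the attempt at a second flag.
> 4. If exactly one item is flagged, return it.

**Theorem 4.** *There is an absolute constant $C$ such that, for every hierarchy, all $2\le m\le K$, and all $\varepsilon,\delta\in(0,1/16]$,*
$$N_m\le C\,DR\,\varepsilon^{-2}\ln(1/\delta).$$
*On $H_{D,K}$, in the same range,*
$$N_m\ge\tfrac1{2000}\,DR\,\varepsilon^{-2}\ln(1/\delta).$$

The lower bound extends to graded comparisons under a natural noise model. Suppose that an expert comparing two elements with priority ratio $r$ perceives a ratio $Y$ with $P(Y>x)=r/(r+x)$ for $x>0$. Reporting only whether $Y>1$ gives Assumption 1. A *graded answer* is a function of $Y$ clipped to $[1/s,s]$, where $s>1$. Saaty's scale has $s=9$.

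**Corollary 1.** *Under this model, for $\varepsilon,\delta\le1/16$, a valid procedure on $H_{D,K}$ that uses graded pairwise comparisons needs at least $D(K-1)\ln(1/\delta)/(2000s\varepsilon^2)$ answers.*

**Proofs.** See Appendix E.

## 5. Numerical illustration

Take two equally weighted criteria. Under the first, let the priorities be proportional to $(a,b,1,\dots,1)$, with $u_1=0$ and $u_j=-\ell_{1j}$ for $j\ge2$. Under the second, exchange designs 1 and 2 and reverse the sign of $u$.

The condition in Proposition 3 is $|u_j-u_h|\le\ell_{jh}$. It is immediate when $b=1$, and for $(a,b)=(25,9)$ it reduces to $44/15\le10/3$. Table 1 gives the resulting bounds, obtained by exact arithmetic.

**Table 1.** Lower bounds on the limiting ratio of pairwise to best-only budgets.

| $K$ | $(a,b)$ | $A$ | $\liminf N_2/N_{\rm B}$ exceeds |
|---|---|---|---|
| 7 | (25, 9) | 1538/1521 | 1.02 |
| 9 | (25, 1) | 130/121 | 1.15 |
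| 20 | (49, 1) | 875/578 | 2.29 |
| 100 | (289, 1) | 61625/18818 | 10.7 |

## 6. Conclusion and future work

Under Luce's choice rule, best-only elicitation attains the smallest worst-case budget among menu questions to leading order. In three-level hierarchies with at least two criteria, ungraded pairwise comparisons attain it exactly when $K\le6$. With many designs they can require a factor proportional to $K$ more answers, and in deep hierarchies this factor approaches $K-1$.

These are worst-case conclusions, and the hard profiles contain large priority ratios. It remains to compare the formats when ratios are bounded, or on average under a Dirichlet prior. The exact pairwise constant for each $K\ge7$ is also left open, as are the corresponding thresholds for larger menus and graded answers.

## Appendix A: Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Algorithm 1 asks at most $(\kappa+O(\theta))N_0+O(1)$ questions. It therefore suffices to prove validity for each fixed $\theta>0$ when $\varepsilon$ and $\delta$ are small. The constants below may depend on $H,\theta,\kappa$ and the score bound, but not on the true profile $p$.

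*The pilot.* Bernoulli relative entropy satisfies $\mathrm{kl}(x,x')\ge(\sqrt x-\sqrt{x'})^2$. By the Chernoff bound, the true profile violates any one inequality in Step 1 with probability at most $2e^{-N_0\varepsilon^2}=2\delta^2$. For small $\delta$, it satisfies all of them with probability at least $1-\delta/2$. Condition on such a pilot.

At a given criterion, let $a$ be a child of largest true priority, and let $P_{ja}$ be the probability that $j$ beats $a$. Then $P_{aj}\ge1/2$ and $\sqrt{p_j/p_a}=\sqrt{P_{ja}}/\sqrt{P_{aj}}$. These ratios therefore differ by $O(\varepsilon)$ between $p$ and $\hat p$. The vector of ratios has Euclidean norm at least one, and normalizing it gives $(\sqrt{p_j})_j$. Hence

$$\big|\sqrt{\hat p_{j,v}}-\sqrt{p_{j,v}}\big|=O(\varepsilon). \tag{9}$$

In particular, $T$ contains a true best design $i$ when $\varepsilon$ is small. If $|T|=1$, the answer is correct, so assume $|T|\ge2$.

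*Bias.* Fix $k\in T$ and put $\psi=\psi^i-\psi^k$. Let $E_{v,S}$ denote expectation under the true answer distribution. Equations (2) and (3), applied at $\hat p$, give

$$E(\hat g_i-\hat g_k)-(g_i-g_k)(p)=\sum_{v,S}\big(\hat p_v(S)-p_v(S)\big)E_{v,S}\psi+O(\varepsilon^2).$$

For one question, put $M=\max\{p_v(S),\hat p_v(S)\}$ and $\rho=\sum_{j\in S}|p_{j,v}-\hat p_{j,v}|$. By (9), $\rho=O(\varepsilon\sqrt M)$. The answer distributions under $p$ and $\hat p$ are within $2\rho/M$ in $\ell_1$ distance. Since $\psi$ has mean zero under $\hat p$, this question contributes $O(\rho^2/M)=O(\varepsilon^2)$ to the bias.

*Variance.* The same distance bound gives

$$\hat p_v(S)^2E_{v,S}\psi^2\le\hat p_v(S)\sum_{j\in S}\hat p_{j,v}\psi_{v,S}(j)^2+O(\varepsilon).$$

By (4) and the sample sizes in Step 3,

$$\operatorname{Var}(\hat g_i-\hat g_k)\le\frac{\kappa+O(\varepsilon)}{(\kappa+\theta)N_0}.$$

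The random part of $\hat g_i-\hat g_k$ is a sum of independent terms of size $O(1/N_0)$. If $g_i-g_k>\varepsilon$, Bernstein's inequality gives

$$P(\hat g_k\ge\hat g_i)\le\exp\Big\{-(1-O(\varepsilon))\frac{(\kappa+\theta)N_0\varepsilon^2}{2\kappa}\Big\}\le\delta^{1+\theta/(2\kappa)}$$

for small $\varepsilon$. The sum over such $k$ is at most $\delta/2$ for small $\delta$. ∎

**Proof of Proposition 3.** Define $p^t_{j,v}\propto p_{j,v}e^{tu_{j,v}}$. By (2), $(g_1-g_2)(p^t)=At+O(t^2)$. Fix $\theta>0$ and put $t=(1+\theta)\varepsilon/A$. For small $\varepsilon$, design 1 is the only acceptable answer at $p^t$, and design 2 is the only one at $p^{-t}$.

Consider a valid procedure with budget $N$. At $p$, one of the events $\{\hat k\ne1\}$ and $\{\hat k\ne2\}$ has probability at least $1/2$. Suppose it is the first; the other case uses $-t$.

Answer $j$ to question $(v,S)$ adds $-tu_{j,v}+\ln E_{v,S}e^{tu}$ to the log-likelihood ratio of $p$ against $p^t$. Under $p$, this increment has conditional mean at most $t^2/2+O(t^3)$ and conditional variance at most $t^2$. By Chebyshev's inequality for the martingale part, the total is at most

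$$B=N\big(t^2/2+O(t^3)\big)+2t\sqrt N$$

with probability at least $3/4$. Changing measure on the intersection of this event with $\{\hat k\neq1\}$ gives $\delta\ge e^{-B}/4$. Thus $Nt^2\ge(2-o(1))\ln(1/\delta)$. Let $\theta\to0$. ∎

## Appendix B: Proofs of Lemmas 1 and 2 and Theorem 1

**Proof of Lemma 1.** Append zeros so that the sum in (7) has four terms. Put

$$d=(a/b)^{1/4}-(b/a)^{1/4},\qquad r=d^2,\qquad z_j=\frac{p_j}{\sqrt{ab}},\qquad Z=\sum_{j=3}^6z_j .$$

Then $(a+b)/\sqrt{ab}=r+2$ and $1/\sqrt{ab}=r+2+Z$. Substituting in (7),

$$F=\frac{2}{r+2+Z}+\frac{d(r+4)\sum_j\sqrt{z_j}\,(r+1+z_j)}{(r+2)(r+2+Z)^2}.$$

Thus $F\le1$ is equivalent to

$$d(r+4)\sum_{j=3}^6\sqrt{z_j}\,(r+1+z_j)\le(r+2)(r+2+Z)(r+Z). \tag{10}$$

*Case 1: $Z\le(r+1)/3$.* The function $\sqrt z\,(r+1+z)$ is concave on $[0,(r+1)/3]$. With $\sigma=\sqrt Z$, the sum in (10) is therefore at most $\sigma(4r+4+\sigma^2)/2$.

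Put $h=d-\sigma$ and $Q=(r+2)(r+2+\sigma^2)$, so that $Q\ge\max\{4,8d^2\}$. Using $r+Z=h^2+2d\sigma$, the right side of (10) minus the left side is at least

$$Qh^2-2d\sigma(d+\sigma)h+\tfrac32d^3\sigma^3 .$$

This is nonnegative in each of three ranges.

- If $\sigma\ge d$, all three terms are nonnegative.
- If $\sigma\le d/2$, then $Qh\ge4d^3\ge2d\sigma(d+\sigma)$.
- If $d/2\le\sigma\le d$, then $(d+\sigma)^2\le\frac92d\sigma$. The discriminant of the quadratic in $h$ is at most $(18-6Q)d^3\sigma^3\le0$.

*Case 2: $Z\ge(r+1)/3$.* By Cauchy–Schwarz, the square of the sum in (10) is at most $Z[4(r+1)^2+2(r+1)Z+Z^2]$. Since $(r+Z)^2\ge4rZ$, it suffices to show that

$$4(r+2)^2(r+2+Z)^2-(r+4)^2\big[4(r+1)^2+2(r+1)Z+Z^2\big]\ge0 .$$

The left side equals

$$(3r^2+8r)Z^2+(6r^3+30r^2+48r+32)Z-(8r^3+36r^2+32r),$$

which increases with $Z$. Nine times its value at $Z=(r+1)/3$ is

$$21r^4+50r^3-71r^2-40r+96=21(r^2-1)^2+50r(r-1)^2+(71r^2-90r+75).$$

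The last quadratic has negative discriminant, so the expression is positive. ∎

**Proof of Lemma 2.** We have $x_{jh}=b_jb_h\ell_{jh}^2/\Gamma$. Since $\sum_jc_j=0$,

$$V=\frac1\Gamma\sum_{j<h}b_jb_h\Big(\frac{c_j}{b_j}-\frac{c_h}{b_h}\Big)^2=\sum_j\frac{c_j^2}{b_j}=\sum_j\Big(p_j+\frac16\Big)(y_j-\mu)^2 .$$

This equals $p_i+p_k-\mu^2+(2+K\mu^2)/6$, which proves the first bound.

Next, $X=\sum_j(b_j/\Gamma)\Phi_j$, where

$$\Phi_j=\sum_{h\ne j}t_h(p_j+p_h)=1-p_j+\Big(p_j-\frac16\Big)\sum_{h\ne j}t_h .$$

It suffices to prove $\Phi_j\le1+2\nu/3$ for every $j$. The appended zeros do not affect these sums. Concavity of $t(x)=x/(x+1/6)$ gives $\sum_ht_h\le3$. Hence $\Phi_j\le1$ whenever $p_j\le1/4$.

If $p_j>1/4$, it is among the three largest entries. Put $q=p_j-1/6>0$. The other two of the three largest have total $5/6-q-\nu$. Apply the tangent bound $t(x)\le\frac12+\frac32(x-\frac16)$ to them. By concavity, the three smallest contribute at most $6\nu/(1+2\nu)$. Therefore

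$$\sum_{h\ne j}t_h\le1+\frac32(W-q),\qquad W=\frac{1+8\nu-4\nu^2}{2(1+2\nu)} .$$

It follows that $\Phi_j\le\frac56+\frac32q(W-q)\le\frac56+\frac38W^2$. It remains to prove $W^2\le\frac49(1+4\nu)$. This follows from the identity

$$16(1+4\nu)(1+2\nu)^2-9(1+8\nu-4\nu^2)^2=\nu(26\nu-5)^2+(76\nu^2-41\nu+7)+\nu^3(156-144\nu),$$

in which each term on the right is nonnegative for $0\le\nu\le1$. ∎

**Proof of Theorem 1.** At every criterion, give designs 1 and 2 priority $(1-\tau)/2$ and divide a small mass $\tau$ among the others, taking $\tau=0$ if $K=2$. Proposition 3 applies to all menus with $u=y$ and gives $A=1-\tau$. Thus $\underline\kappa_K\ge1$. Together with Proposition 1, this proves $N_{\rm B}\sim N_K\sim N_0$.

*(a)* Fix $\gamma>0$ and a profile $p$. If $|T_\gamma(p)|=2$, Lemma 1 and (6) give a plan of cost at most one.

If $|T_\gamma(p)|\ge3$, use (8) at every criterion and put $\bar\nu=\sum_lw_l\nu_l$. For distinct $i,k\in T_\gamma(p)$, choose a third member $h$. Then $g_i+g_k+g_h\le1-\bar\nu$ and $g_i+g_k\le2g_h+2\gamma$. Hence

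$$g_i+g_k\le\tfrac23(1-\bar\nu)+\gamma .$$

By Lemma 2 and (6), the cost is at most

$$\big(1+\tfrac23\bar\nu\big)\big(1-\tfrac23\bar\nu+\gamma\big)\le1+2\gamma .$$

Both constructions have uniformly bounded scores. Proposition 2 gives $\overline\kappa_2\le1+2\gamma$. Let $\gamma\to0$ and use $N_2\ge N_K$.

*(b)* First let $K=7$. For small $\mu>0$, put $\eta=9\mu^2/50$ and consider the local priorities

$$p_1=\frac{1-5\eta+\mu}2,\qquad p_2=\frac{1-5\eta-\mu}2,\qquad p_3=\dots=p_7=\eta .$$

Take $u_1=0$ and $u_j=-\ell_{1j}$ for $j\ge2$. The variance of $u$ on the pair $\{j,h\}$ is $(u_j-u_h)^2/\ell_{jh}^2$. Only pairs $\{2,j\}$ with $j\ge3$ need checking. As $\mu\to0$, we have $\ell_{1j}\to\infty$, $\ell_{12}\to2$, and $\ell_{1j}-\ell_{2j}\to5/3$. Thus $0\le\ell_{1j}-\ell_{12}\le\ell_{2j}$ for small $\mu$, as required. Moreover,

$$\begin{aligned}\operatorname{Cov}_p(u,y)&=(1+\mu)p_2\ell_{12}+5\mu\eta\ell_{13}\\&=1-\frac{\mu^2}2-5\eta+5\mu\sqrt{\eta/2}+O(\mu^3)=1+\frac{\mu^2}{10}+O(\mu^3).\end{aligned}$$

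This exceeds one for all sufficiently small $\mu>0$.

Use these priorities at criterion 1. At every other criterion, use the same construction with parameter $w_1\mu/(1-w_1)$, exchange designs 1 and 2, and reverse the sign of $u$. For small $\mu$, we obtain $g_1=g_2>g_k$ for $k\ge3$, and every covariance exceeds one. Proposition 3 gives $\underline\kappa_2>1$.

For $K>7$, fix this example, multiply its priorities by $1-\tau$, and divide $\tau$ among the new designs. Set $u=0$ on them. The values $\ell$ between old designs are unchanged, while those between old and new designs tend to infinity as $\tau\to0$. For small $\tau$, the variance conditions hold and $A>1$. ∎

## Appendix C: Proof of Theorem 2

**Proof.** *Upper bound.* At criterion $l$, let design $h$ have the largest local priority, $a$. Partition the other designs into $n=\lceil R\rceil$ groups of size at most $m-1$. For each group $G$, use the menu $S=G\cup\{h\}$ with

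$$x_{l,S}=\frac{w_l\,p(G)}{1-a},\qquad \psi(j)=w_l(y_j-\mu)\ \ (j\in G),\qquad \psi(h)=-\frac1a\sum_{j\in G}p_j\psi(j).$$

These scores are linear in $y$, are bounded by $2m$, and satisfy (3). The weights sum to one over all criteria. By Cauchy–Schwarz,

$$\sum_{j\in S}p_j\psi(j)^2\le\Big(1+\frac{p(G)}a\Big)\sum_{j\in G}p_j\psi(j)^2 .$$

Criterion $l$ therefore contributes to (4) at most $w_l$ times

$$\frac{1-a}{a}\sum_G\big(a+p(G)\big)^2\max_{j\in G}(y_j-\mu)^2 .$$

At most two groups contain $i$ or $k$. Each contributes at most $4m^2a(1-a)\le m^2$. For the other groups, the maximum is $\mu^2\le a^2$. Since $\sum_G(a+p(G))^2\le(n-1)a^2+1$, together they contribute at most

$$(n-1)a^3(1-a)+a(1-a)\le\frac{27}{256}R+\frac14 .$$

Apply Proposition 2.

*Lower bound.* In the first group of criteria, give design 1 priority $3/4$ and divide the remainder equally. Put $u_1=\sqrt{3R}$ and $u_j=0$ otherwise. In the second group, favor design 2 in the same way and reverse the sign of $u$.

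On a menu containing the favored design, the odds against it are at most $1/(3R)$, so the variance of $u$ is at most one. On other menus the variance is zero. Each covariance is at least $\sqrt{3R}\cdot\frac34\cdot\frac14$. Proposition 3 gives $\underline\kappa_m\ge27R/256$. ∎

## Appendix D: Proof of Theorem 3

**Proof.** *Upper bound.* At a criterion $v$ with $n$ children, put $m'=\min(m,n)$ and $b=\binom{n-2}{m'-2}$. For every menu of size $m'$, take

$$x_{v,S}=\frac{\pi_v\,p_v(S)^2}{b},\qquad \psi_{v,S}(j)=\frac{\pi_v}{b}\sum_{h\in S}p_{h,v}(y_j-y_h).$$

Each pair lies in $b$ menus, so (3) holds. The scores are bounded and linear in $y$. The contribution of $v$ to the second factor in (4) is

$$\frac{\pi_v}b\sum_S\ \sum_{\{j,h\}\subseteq S}p_{j,v}p_{h,v}(y_j-y_h)^2=\pi_v\operatorname{Var}_{p_v}(y).$$

Also,

$$\sum_Sx_{v,S}=\pi_v\Big(\frac{n-1}{m'-1}\sum_jp_{j,v}^2+\sum_{j\ne h}p_{j,v}p_{h,v}\Big)\le\pi_vR .$$

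By (1), the cost is at most $DR$, and Proposition 2 applies.

*A hard profile.* On $H_{D,K}$, give each criterion in layer $d$ a sign and the corresponding value $z=\pm\sqrt{(d-1)/D}$. Both first-layer signs are positive. Designs 1 and 2 have values $1$ and $-1$, and the other designs have value zero. Put

$$\eta_d=\tfrac12\big(1-\sqrt{1-1/d}\big)\le\frac1{2d}.$$

For $d<D$, one child keeps its parent's sign and has priority $1-\eta_d$. The other children have the opposite sign and share $\eta_d$ equally. In layer $D$, the design with the parent's sign has priority $(1-\tau)(1-\eta_D)$, and the design with the opposite sign has priority $(1-\tau)\eta_D$. The remaining designs share a small mass $\tau$ equally, with $\tau=0$ if $K=2$.

When $\tau=0$, the values of the children of each criterion $v$ have mean $z_v$ and variance $1/D$. In general, $y_v=(1-\tau)z_v$ at criteria, and $g_1=g_2=(1-\tau)/2$.

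In a layer $d<D$, the variance of $z$ is zero on menus that omit the child keeping the sign. On a menu containing that child, it is

$$\frac{4d}{D}\,\frac{\omega}{(1+\omega)^2},\qquad\text{where }\ \omega\le\frac{\eta_d}{R(1-\eta_d)}\le1 \tag{11}$$

and $\omega$ denotes the odds against that child.

*(a)* Take $m=K$ and $u=\sqrt D\,z$. By (11), the variance in layers $d<D$ is largest on the full menu, where it is one. In layer $D$, it is at most $1+O(\tau)$. Rescale $u$ slightly and let $\tau\to0$. Each layer contributes $1/\sqrt D$ to $A$ in the limit, so $\underline\kappa_K\ge D$. Proposition 1 gives the matching upper bound.

*(b)* Take $u=(1-\eta_d)\sqrt{RD}\,z$ at criteria in layers $d<D$, and $u=0$ in layer $D$. By (11), every allowed variance is at most $4d\eta_d(1-\eta_d)=1$. As $\tau\to0$,

$$A\to\sqrt{R/D}\sum_{d<D}(1-\eta_d)\ge\sqrt{R/D}\,\Big(D-\frac{3+\ln D}2\Big).$$

Squaring proves the claim when $D>3+\ln D$. Otherwise the claim is trivial.

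*(c)* Use $u=\sqrt D\,z$ in layers $d<D$. At a last-layer criterion with positive sign, take

$$u_1=0,\qquad u_2=-\ell_{12},\qquad u_j=-\ell_{23}\quad(j\ge3).$$

For small $\tau$, we have $\ell_{12}\le\ell_{23}\le\ell_{13}$, so all pairwise variances are at most one. The covariance is

$$(1+y_v)p_2\ell_{12}+\tau y_v\ell_{23}.$$

The first term is $1/\sqrt D+O(\tau)$. Since $D\ge2$, $y_v$ is bounded away from zero, so the second term is at least $c\sqrt\tau$ for some $c>0$. Treat negative signs symmetrically. Then $A\ge\sqrt D+c\sqrt\tau-O(\tau)>\sqrt D$ for small $\tau$. ∎

## Appendix E: Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** *Algorithm 2 is exact.* Abandoning an attempt at the second flag does not change its outcome, so suppose that Step 3 runs to completion. Given $a$ and $q$, the flags are independent, and item $j$ is flagged with odds $qp_j/p_a$. This includes $j=a$. The attempt therefore returns $j$ with probability

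$$\frac{qp_j}{p_a}\prod_h\Big(1+\frac{qp_h}{p_a}\Big)^{-1}, \tag{12}$$

which is proportional to $p_j$.

*Its expected cost is $O(n)$.* Steps 1 and 2 use $O(n)$ comparisons. In Step 3, item $a$ wins at most $n-1$ times. Each defeat produces a flag with probability $q$, so the expected number of defeats is at most $2/q\le128n$. It remains to bound the success probability of an attempt below by an absolute constant.

The chain in Step 1 is reversible with respect to $p$. From every state, it moves to a fixed item of largest priority with probability at least $1/(2n)$. After $3n$ steps, its total variation distance from $p$ is at most $e^{-3/2}<1/4$. Items with priority below $1/(4n)$ have total mass at most $1/4$. Hence $p_a\ge1/(4n)$ with probability at least $1/2$.

Given $a$, the number of wins by $j$ in an untruncated Step 2 is geometric, with mean $r_j=p_j/p_a$ and variance $r_j(1+r_j)$. Thus $EG=1/p_a$ and $\operatorname{Var}G\le(EG)^2$. The Paley–Zygmund and Markov inequalities give

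$$P\Big(\frac1{2p_a}\le G\le\frac{16}{p_a}\Big)\ge\frac18-\frac1{16}.$$

When both events occur, $G\le64n$ and $\lambda=q/p_a\in[1/16,2]$. The sum of (12) over $j$ is then at least $\lambda e^{-\lambda}$, as required.

*Larger menus.* Divide the children of a criterion into at most $5R$ groups of size at most $\lfloor m/2\rfloor$. A question on the union of two groups is a pairwise comparison between their total priorities. Use Algorithm 2 to choose a group, and ask one question within that group if it is not a singleton. This gives an exact best-only answer at expected cost $O(R)$.

*A fixed budget.* Simulate a batch of $\lceil40/\varepsilon^2\rceil$ descents. Its frequencies satisfy $\|\hat g-g\|_2\le\varepsilon/2$ with probability at least $9/10$, by Markov's inequality. Cut the batch off, with an arbitrary estimate, if it would exceed ten times the $O(DR/\varepsilon^2)$ bound on its expected cost. The estimate is still accurate with probability at least $4/5$.

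Take the coordinatewise median of $O(\ln(1/\delta))$ independent batches. By Hoeffding's inequality, more than half are accurate with probability at least $1-\delta$. The design with the largest median is then within $\varepsilon$ of the best.

*Lower bound.* In tree $i\in\{1,2\}$ of $H_{D,K}$, fix a path through all $D$ layers. Each path criterion before the last gives priority $1-\eta_i$ to its successor and divides $\eta_i$ equally among its other children. The last gives $\eta_i/K$ to every design and a further $1-\eta_i$ to design $i$. All other criteria have uniform priorities. Then, for a common number $b$,

$$g_i=b+\tfrac12(1-\eta_i)^D\quad(i=1,2),\qquad g_k=b\quad(k\ge3).$$

Take $\eta_1=(1-8\varepsilon)/(4D)$ and $\eta_2=(1+8\varepsilon)/(4D)$. Both lie in $[1/(8D),3/(8D)]$, and

$$g_1-g_2\ge\tfrac12D(\eta_2-\eta_1)(1-\eta_2)^{D-1}\ge\tfrac54\varepsilon .$$

Only design 1 is acceptable. After exchanging $\eta_1$ and $\eta_2$, only design 2 is acceptable.

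A question distinguishes these profiles only if it is asked at a path criterion and includes the favored child. Conditional on any other child being named, the answer is uniform in both profiles. The odds against the favored child have the form $\omega=c\eta/(1-\beta\eta)$, with $c\le1/R$ and $0\le\beta\le1$. Bounding relative entropy by the chi-squared divergence gives, for the two odds $\omega$ and $\omega'$,

$$\mathrm{KL}\le\frac{(\omega-\omega')^2}{\omega'}\le\Big(\frac{64}{25}\cdot\frac{4c\varepsilon}{D}\Big)^2\frac{8D}{c}\le\frac{900\,\varepsilon^2}{DR}. \tag{13}$$

By the chain rule, the relative entropy between the two transcripts of a procedure with budget $N$ is at most $I=900N\varepsilon^2/(DR)$. The two error probabilities sum to at least $e^{-I}/2$ (Tsybakov, 2009, Lemma 2.6). Validity therefore requires $I\ge\ln(1/(4\delta))\ge\frac12\ln(1/\delta)$, which proves the bound. ∎

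**Proof of Corollary 1.** We simulate a graded answer with ungraded comparisons. Compare the two elements repeatedly until the first winner loses. Attach an independent uniform variable on $(0,1)$ to each of its wins, and let $U$ be their minimum. Put $Y=1/U$ if the first element won first, and $Y=U$ otherwise.

The first element wins first with probability $r/(1+r)$. Given this event, for $x\ge1$,

$$P(Y\le x)=\sum_{n\ge0}\Big(1-\frac1x\Big)^{n+1}\Big(\frac r{1+r}\Big)^n\frac1{1+r}=\frac{x-1}{x+r}.$$

This is the required conditional law of $Y$ given $Y>1$. The other case is symmetric.

The clipped value is known as soon as a uniform variable falls below $1/s$, so the simulation needs at most $s$ comparisons on average. By the chain rule and data processing, the relative entropy of a graded answer is at most $s$ times that of an ungraded one. Multiply (13) by $s$, with $R=K-1$, and conclude as before. ∎
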